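# Dimension four is critical for the convergence rate of averaged fixed-point iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the residual $r_n=|x_{n+1}-x_n|$ of the iteration $x_{n+1}=Tx_n$, where $T$ is an averaged map with a fixed point. This covers the proximal point method, Douglas–Rachford splitting and ADMM. In Hilbert spaces $r_n=o(n^{-1/2})$, and the exponent is optimal. For a fixed map on $\mathbb R^d$ we prove:

1. If $d\le4$, then $\liminf n^\gamma r_n=0$ for every $\gamma<1$.
2. This fails for $d=5$. For every $\gamma>2^{-1/3}$ there is a convex program on which Douglas–Rachford splitting satisfies $r_n\ge n^{-\gamma}$ for all large $n$.
3. In every odd dimension $d=2k+1\ge9$, the critical exponent is exactly $\min_{q\ge1}\frac{q^k+2}{2(q^{k-1}+1)}$.

The lower limit cannot be replaced by a limit, even in dimension three.

## 1. Introduction

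A map $T$ on a Hilbert space is *averaged* if, for some $\kappa>0$,
$$|Tx-Ty|^2+\kappa\,|(x-Tx)-(y-Ty)|^2\le|x-y|^2\qquad\text{for all }x,y.\tag{1.1}$$
If $T$ has a fixed point, the residual of the iteration $x_{n+1}=Tx_n$ satisfies $r_n=o(n^{-1/2})$; see Brézis and Lions [4] and Davis and Yin [6, Theorem 1].

Two kinds of examples show that this rate is sharp. Gu and Yang [8] attain the exact worst case of the proximal point method with a planar rotation, but its angle depends on the number of iterations. The examples in [4, Remarque 4] and [6, Theorem 8] use a single map, but in infinite dimension. Neither describes one finite-dimensional problem as $n\to\infty$. In that setting, $r_n=o(1/n)$ is known for Douglas–Rachford splitting on the line [6, Theorem 4]. Further rates are known for special planar problems [2] and under Hölder regularity [3].

Siegel and Wojtowytsch [13] asked which functions can be lower barriers for the energy along a single convex gradient flow. They found that the answers in finite and infinite dimension differ by a logarithmic factor, because finite-dimensional trajectories have finite length [10]. We ask the same question for averaged maps, where finite length is not available. Define
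$$\gamma_d=\inf\big\{\gamma:\ \text{some averaged map on }\mathbb R^d\text{ with a fixed point has an orbit with }r_n\ge n^{-\gamma}\text{ for all large }n\big\}.$$
Equivalently, $\gamma_d$ is the supremum of those $\gamma$ for which $\liminf n^\gamma r_n=0$ always holds in $\mathbb R^d$. It is non-increasing in $d$.

**Theorem 1.1.** *We have $\gamma_d=1$ for $d\le4$, whereas $\gamma_5\le2^{-1/3}$.*

**Theorem 1.2.** *Let*
$$\Gamma_k=\min_{q\ge1}\frac{q^k+2}{2(q^{k-1}+1)}.$$
*Then $\gamma_{2k+1}\ge\Gamma_k$ for every $k\ge1$, with equality for every $k\ge4$.*

| $d$ | $\le4$ | $5$ | $7$ | $9$ | $11$ | $21$ | $101$ |
|---|---|---|---|---|---|---|---|
| $\gamma_d$ | $1$ | in $[\frac34,2^{-1/3}]$ | in $[\frac34,2^{-2/5}]$ | $0.743$ | $0.729$ | $0.665$ | $0.550$ |

We do not determine $\gamma_5$, $\gamma_7$, or $\gamma_d$ for even $d\ge6$. The even values lie between their odd neighbors.

The mechanism is as follows. A slow orbit must rotate. A rotation of period $P$ is damped out after about $P^2$ steps, so it must hand over to a slower rotation in an orthogonal plane. In $\mathbb R^3$ there is no room for this. In $\mathbb R^4$ the two planes fill the space and force an error bound, which improves at every handover until it contradicts slow convergence. In $\mathbb R^5$, a drift along the remaining axis supplies enough contraction to reuse the two planes forever.

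Section 2 treats dimension four. Section 3 constructs slow orbits, and Section 4 proves the matching bound in higher dimensions. A rigidity lemma needed in Section 2 is proved in the appendix.

### 1.1. Significance in convex optimization

The proximal point method and Douglas–Rachford splitting are averaged iterations, and ADMM is Douglas–Rachford splitting applied to the dual problem [7, 9]. The residual measures the violation of the optimality conditions and is the usual stopping criterion. Our upper bounds on it require no smoothness or growth assumption.

All our slow orbits come from Douglas–Rachford splitting for minimizing a Lipschitz convex function over a linear subspace. Both theorems therefore remain true if $\gamma_d$ is defined using only this method and these problems.

### 1.2. Technical tools

When bounding residuals from above, we translate and scale so that $T0=0$ and $|x_0|\le1$. Write
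$$v_n=x_{n+1}-x_n,\qquad D(n,h)=|x_{n+h}-x_n|.$$

**Lemma 1.3.** *The quantities $|x_n|$ and $D(n,h)$ are non-increasing in $n$. Moreover,*
$$|D(n,h)-D(n,h')|\le D(n,|h-h'|),\qquad r_{2n}\le\frac{|x_n|}{\sqrt{\kappa n}},\qquad \kappa\sum_{m\ge n}|v_{m+1}-v_m|^2\le r_n^2.$$

*Proof.* Monotonicity follows from (1.1), and the first inequality then follows from the triangle inequality. For the other two, sum (1.1) over the pairs $(x_m,0)$ and $(x_{m+1},x_m)$, respectively. ∎

That nonexpansive maps act almost isometrically on the tails of their orbits is a classical idea [1, 5]. We combine it with the following description of exactly isometric orbits.

**Lemma 1.4** (von Neumann and Schoenberg [11]). *Let $p:\mathbb R\to\mathbb R^d$ be continuous, and suppose $|p(\tau)-p(\tau')|$ depends only on $\tau-\tau'$. Then*
$$p(\tau)=c+\tau e_0+\sum_i\rho_i\big(\cos(\lambda_i\tau)e_i+\sin(\lambda_i\tau)e_i'\big),$$
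*where $\rho_i>0$, the $\lambda_i>0$ are distinct, and the $e_i,e_i'$ are orthonormal and orthogonal to the possibly vanishing vector $e_0$.*

## 2. Averaged iterations: Dimension at most four

In this section we prove $\gamma_4\ge1$. Suppose, for a contradiction, that an orbit in $\mathbb R^4$ satisfies $r_n\ge n^{-\gamma}$ for all large $n$, where $1/2<\gamma<1$. Fix $\beta\in(\gamma,1)$, and then fix $\varepsilon>0$ small in terms of $\beta$ and $\gamma$. Landau symbols refer to $N\to\infty$.

### 2.1. The period of an orbit

A *window* is an interval of integers $I\subset[N,2N]$ of length at least $N(\log N)^{-O(1)}$. A non-increasing function $f$ with values in $[0,2]$ is *steady* on $I$ if $f+N^{-2}$ varies on $I$ by a factor of at most $1+1/\log N$.

Such a function can fail to be steady on at most $O(\log^2N)$ disjoint intervals. Hence, given $(\log N)^{O(1)}$ such functions, every window contains a window on which all of them are steady.

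If $t$ is uniformly distributed on the middle third of $I$ and $H=o(|I|)$, the total variation of any real sequence $f$ satisfies
$$\mathbb E\operatorname{Var}_{[t,t+H]}f\le\frac{CH}{|I|}\operatorname{Var}_If.\tag{2.1}$$

Let $\mathcal H\subset[1,2N]$ consist of the powers of two and the integer parts of the powers of $1+1/\log N$. For each large $N$, fix a window $I_N$ on which $D(\cdot,h)$ is steady for all $h\in\mathcal H$. Set
$$s=\min I_N,\qquad R=|x_s|,\qquad V=r_s.$$
The *period* $P=P_N$ is a maximizer of $D(s,h)/h^{1-\varepsilon}$ over $h\ge1$, and the *amplitude* is $a=D(s,P)$. Thus
$$D(n,h)\le a\,(h/P)^{1-\varepsilon}\qquad(n\ge s,\ h\ge0).\tag{2.2}$$
Finally, we measure the motion in a direction $y$ by the seminorm
$$[y]_N=\operatorname{Var}_{I_N}\big(n\mapsto\langle x_n,y\rangle\big).$$

**Lemma 2.1.** *For large $N$:*

*(a) $N^{1/2-o(1)}\le P\le N^\beta$ and $a\ge N^{-\varepsilon}VP$.*

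*(b) $D(s,h)\ge ah/(2P)$ for $h\le P/4$.*

*(c) $[x_m]_N\le5R(R+Nr_m)$ for all $m\ge s$.*

*Proof.* (a) Taking $h=1$ in (2.2) gives $VP^{1-\varepsilon}\le a\le2$. Since $V\ge(2N)^{-\gamma}$, this yields $P\le N^\beta$ and the bound on $a$.

Divide $I_N$ into blocks of length $h_0=\lfloor c\sqrt{|I_N|}\rfloor$. By Lemma 1.3 and the Cauchy–Schwarz inequality, on some block $v_n$ oscillates by at most $CVh_0/\sqrt{|I_N|}$. For small $c$ this is at most $V/4$. As $r_n=(1+o(1))V$ on $I_N$, we get $D(s,h_0)\ge Vh_0/2$. Together with (2.2) and $a\le VP$, this gives $P^\varepsilon\ge h_0^\varepsilon/2$.

(b) Divide $P$ by $h$ with remainder. Lemma 1.3 and (2.2) give $a\le(P/h)D(s,h)+a/2$.

(c) We have $|x_{n+1}-x_m|\le|x_n-x_m|+r_m$. So $n\mapsto|x_n-x_m|$ takes values in $[0,2R]$ and has variation at most $2R+2Nr_m$ on $I_N$. The variation of $|x_n|^2$ is at most $R^2$. Now use the polarization identity. ∎

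Call a bounded sequence of vectors $y=y_N$ *quiet* if $[y]_N\le N^{1-2\varepsilon}V$.

**Lemma 2.2.** *Let $t=t_N$ lie in the middle third of a window contained in $I_N$. Along a subsequence, the curves $\tau\mapsto(x_{t+\lfloor\tau P\rfloor}-x_t)/a$ converge locally uniformly. The limit, called a blow-up, is a nonempty sum of circular motions in orthogonal planes. Its distance function is $\Delta(\tau)=\lim D(s,\lfloor\tau P\rfloor)/a$.*

*Given finitely many convergent quiet sequences, some blow-up is orthogonal to all their limits.*

*Proof.* Compactness follows from (2.2). Every $h\le N$ is within $h/\log N$ of $\mathcal H$. Steadiness, Lemma 1.3 and (2.2) therefore give $D(n,h)=D(s,h)+o(a)$ for $n\in I_N$ and $h=O(P)$. So Lemma 1.4 applies to the limit. The limit is nonconstant because $\Delta(1)=1$, and $e_0=0$ because $\Delta(\tau)\le\tau^{1-\varepsilon}$.

For quiet $y$, (2.1) and Lemma 2.1(a) give $\mathbb E\operatorname{Var}_{[t,t+P]}\langle x_\cdot,y\rangle=o(a)$. Choose $t$ so that all these variations are $o(a)$. The blow-up is then orthogonal to the limits on $[0,1]$, and hence everywhere by analyticity. ∎

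### 2.2. A change of period forces an error bound

A motion that is essentially confined to three dimensions must almost close up after one period. The next lemma is the contrapositive of this statement. It is proved in Appendix A.

**Lemma 2.3.** *Let $N\to\infty$ along any sequence. Suppose that $w\ge N^{-1+\varepsilon}$, that $H_0/P\to\infty$, and that*
$$D(2N,h)\ge wh\qquad\text{for all }h\le H_0.$$
*Then eventually $[y]_N\ge N^{1-2\varepsilon}w$ for every unit vector $y\in\mathbb R^4$.*

Write $X\lessapprox Y$ if $X\le N^{C\sqrt\varepsilon}\,Y$ for large $N$, with an absolute constant $C$. Given two integers $M^\pm$, we attach the signs $\pm$ to the objects of Section 2.1 formed with $M^\pm$ in place of $N$.

**Lemma 2.4.** *For every large $N$ there are integers $M^\pm$ with $N\le M^-$, $2M^-\le M^+\lessapprox M^-$ and $M:=2M^+\le N^2$, such that*
$$P^+\ge N^{8\varepsilon}\max\{N^\beta,P^-\}.\tag{2.3}$$
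*They satisfy*
$$|x_m|\lessapprox R^-M^\gamma\Big(r_m+\frac{R^-}M\Big)\qquad\text{for all }m\ge M.\tag{2.4}$$

*Proof.* Put $M_i=N\lceil N^{\sqrt\varepsilon}\rceil^i$, and let $i\le\varepsilon^{-1/2}$ be the last index with $2M_i\le N^2$. If no consecutive pair up to this index satisfied (2.3), then $P_{M_i}\le N^{\beta+8\sqrt\varepsilon}$. But Lemma 2.1(a) gives $P_{M_i}\ge N^{1-\sqrt\varepsilon}$, a contradiction for small $\varepsilon$.

By Lemma 2.1(b) and monotonicity, $D(2M^-,h)\ge wh$ for $h\le P^+/4$, where
$$w=\frac{a^+}{2P^+}\ge\frac12M^{-\gamma-\varepsilon}.$$
So Lemma 2.3 applies at $M^-$. Comparing its lower bound for $[x_m]_{M^-}$ with Lemma 2.1(c) gives (2.4). ∎

### 2.3. The error bound improves itself

Put $\eta=(1-\beta)/2$. Call $\mu\ge0$ *admissible* if, for arbitrarily large $N$ and all $m\ge N$,
$$|x_m|\le N^{-\mu}\quad\text{and}\quad|x_m|\le Lr_m+F,\qquad\text{where } L=N^{\beta-\mu},\ F=N^{-2\mu-\eta}.\tag{2.5}$$
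By (2.4), the value $0$ is admissible. Every admissible $\mu$ satisfies $\mu\le\gamma-1/2$, because $(2N)^{-\gamma}\le r_{2N}\le CN^{-\mu-1/2}$. The next lemma therefore gives the desired contradiction and proves $\gamma_4\ge1$.

**Lemma 2.5.** *If $\mu$ is admissible, then so is $\mu+\eta/4$.*

*Proof.* Let $N\to\infty$ through values satisfying (2.5), and take $M^\pm$ from Lemma 2.4.

**Step 1. The radius drops.** By (2.3) and Lemma 2.1(a),
$$2R^+\ge a^+\ge N^{6\varepsilon}LV^+.\tag{2.6}$$
Since $R^+\le LV^++F$, it follows that $R^+\le2F$.

**Step 2. A new error bound.** We claim that
$$|x_m|\lessapprox FM^\gamma r_m+F^2M^{\gamma-1}+N^{\beta-2\mu}M^{-1}\qquad(m\ge M).\tag{2.7}$$
If $R^-\le2F$, this follows from (2.4). Otherwise (2.5) gives $R^-\le2LV^-$. Since $M^-V^+\ge1$, Lemma 2.1(c) and (2.6) then show that, for $m\ge s^+$,
$$[x_m]_{M^-}\le CLV^-M^-V^+\le C(M^-)^{1-3\varepsilon}V^-a^+.$$
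Hence bounded normalized chords $(x_m-x_{m'})/a^+$ with $m,m'\ge s^+$ are quiet at $M^-$.

Suppose that, along a subsequence, a convergent sequence of unit vectors $y$ is quiet at both $M^-$ and $M^+$. A blow-up at $M^+$ orthogonal to $\lim y$ supplies two normalized chords whose limits are linearly independent and orthogonal to $\lim y$. All three sequences are quiet at $M^-$. So some blow-up at $M^-$ is orthogonal to three independent vectors and lies in a line. This contradicts Lemma 2.2.

For large $N$, every unit vector $y$ thus satisfies $[y]_{M^\pm}\ge(M^\pm)^{1-2\varepsilon}V^\pm$ for at least one sign. By Lemma 2.1(c),
$$|x_m|\lessapprox\max_\pm\frac{R^\pm}{V^\pm}\Big(r_m+\frac{R^\pm}M\Big).$$
Now (2.7) follows from $R^-\le N^{-\mu}$, $R^+\le2F$ and
$$R^-/V^-\le2L\le R^+/V^+\le2FM^\gamma.$$

**Step 3. Exponents.** Since $N\le M\le N^2$ and $2\mu\le2\gamma-1<\beta$,
$$F\le M^{-\mu-\eta/2},\qquad N^{\beta-2\mu}M^{-1}\le M^{-2\mu-2\eta}.$$
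For small $\varepsilon$, independent of $\mu$, Step 1 and (2.7) therefore give (2.5) with $M$ and $\mu+\eta/4$ in place of $N$ and $\mu$. ∎

## 3. Douglas–Rachford splitting: Slow orbits

### 3.1. Orbits of convex programs

Let $Z$ be a linear subspace and $f$ a convex function. The Douglas–Rachford map for minimizing $f$ over $Z$ satisfies (1.1) with $\kappa=1$ [9]. It is given by
$$Tx=\Pi_Zw+\Pi_{Z^\perp}g,\qquad w=\operatorname{prox}_f(x),\quad g=x-w.$$
Given a sequence $x_n=(x_n',x_n'')\in Z\times Z^\perp$ tending to $0$, put
$$w_n=(x'_{n+1},\,x_n''-x''_{n+1}),\qquad g_n=(x_n'-x'_{n+1},\,x''_{n+1}),\qquad B(n,m)=\langle g_n,w_m-w_n\rangle.$$

Suppose there are numbers $f_n$ with
$$B(n,m)\le f_m-f_n\qquad\text{for all }n,m.\tag{3.1}$$
Following Rockafellar [12], set $f(w)=\sup_n\{f_n+\langle g_n,w-w_n\rangle\}$. This function is convex and Lipschitz, and $g_n\in\partial f(w_n)$. Since $w_n+g_n=x_n$, we get $Tx_n=x_{n+1}$, and $T0=0$ by continuity. So it suffices to construct slow sequences satisfying (3.1).

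For $\delta>0$, define
$$E(n,m)=\underline n^{-1-2\delta}\min\{1,|n-m|/\underline n\}^2,\qquad\underline n=1+\min\{n,m\}.$$

**Example 3.1 (Drift).** Let $x_n=(n+1)^{-\delta}$ in $Z=\mathbb R$. Let $f'$ be the piecewise affine function with $f'(w_n)=g_n$, so that $f''\asymp1/(n+1)$ between $w_{n+1}$ and $w_n$. Between $w_n$ and $w_m$ there is an interval of length $\asymp\underline n^{-1-\delta}\min\{|n-m|,\underline n\}$ on which $f''\ge c/\underline n$. Taylor's formula gives
$$B(n,m)\le f(w_m)-f(w_n)-cE(n,m).\tag{3.2}$$
Here $r_n\asymp n^{-1-\delta}$, so $\gamma_1\le1$.

The function $B$ is quadratic in the sequence and additive over orthogonal blocks of coordinates. We may therefore append a large multiple of the drift as one extra coordinate. By (3.2), the other coordinates then only need to satisfy
$$B(n,m)\le f_m-f_n+CE(n,m).\tag{3.3}$$

### 3.2. Reusing finitely many planes

The example in [6] places infinitely many rotations in mutually orthogonal planes. We use $k$ planes cyclically.

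**Lemma 3.2.** *Let $k\ge2$, $q>1$ and*
$$\max\Big\{q^{1-k},\ \frac{q^k+2}{2(q^{k-1}+1)}\Big\}<\gamma<1.\tag{3.4}$$
*Then some Douglas–Rachford orbit in $\mathbb R^{2k+1}$ converges to a fixed point and satisfies $r_n\ge cn^{-\gamma}$ for all large $n$.*

*Proof.* **Setup.** For large $N_0$ let $N_j=N_0^{q^j}$. For $j\ge k$ put
$$\omega_j=N_j^{-1/2},\qquad a_j=N_{j-1}^{-\gamma}/\omega_j,\qquad S_j=N_{j-k}^{1+\delta}.$$
Condition (3.4) says that $\gamma q^{k-1}>1$ and $\gamma q^{k-1}-q^k/2>1-\gamma$. In particular $q<2$, and for small $\delta$,
$$a_j\omega_j\le S_j^{-1-3\delta},\qquad a_j\le S_j^{\gamma-1-3\delta},\qquad2S_j\le N_{j-1}.\tag{3.5}$$

**Step 1. One damped rotation.** Fix $j$ and omit it from $a$ and $\omega$. Let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'(X)=|\omega X|^{1/\gamma}X$. The map
$$A(X,Y)=\omega(Y,-X)+(\phi'(X),\phi'(Y))$$
is continuous and monotone. Define $\zeta_n\in\mathbb R^2$ by $\zeta_0=(a,0)$ and $\zeta_n=\zeta_{n+1}+A\zeta_{n+1}$.

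The numbers $\sigma_n=(\omega|\zeta_n|)^{-1/\gamma}$ increase from $\sigma_0=N_{j-1}\ge2/\omega$. Hence $|A\zeta_n|\asymp\omega|\zeta_n|$ and $\langle A\zeta_n,\zeta_n\rangle\asymp|\zeta_n|^2/\sigma_n$. Expanding $|\zeta_n|^2$ gives
$$(\sigma_{n+1}/\sigma_n)^{2\gamma}-1\asymp\sigma_{n+1}^{-1}+\omega^2,\qquad\text{so}\qquad\sigma_{n+1}-\sigma_n\asymp1+\sigma_n/N_j.$$
It follows that $\sigma_n\ge\max\{cn,e^{cn/N_j}\}$ for all $n$, and that $\sigma_n\le C(N_{j-1}+n)$ for $n\le2N_j$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Switch the rotation on and off by setting
$$z_n^j=\chi_n\zeta_n,\qquad\chi_n=\chi(n/S_j)\big(1-\chi(8n/S_{j+k})\big).$$
This sequence is supported in $[S_j,S_{j+k}/4]$. While it is being switched off, $\zeta_n$ is smaller than any negative power of $N_j$. With (3.5) we obtain
$$|z^j_n|\le S_j^{\gamma-1-3\delta},\qquad|z^j_{n+1}-z^j_n|\le C\min\{n^{-\gamma},S_j^{-1-3\delta}\},\tag{3.6}$$
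and
$$|z^j_{n+1}-z_n^j|\ge cn^{-\gamma}\qquad(N_{j-1}\le n\le N_j).\tag{3.7}$$

Take $k$ orthogonal planes, each with its first axis in $Z$ and its second axis in $Z^\perp$. Place $z^j$ in plane number $j\bmod k$, and sum over $j$. Rotations in the same plane have disjoint supports. The sum tends to $0$, and by (3.7) it has the required residuals. It remains to prove (3.3).

**Step 2. The contribution of one rotation.** Write $z^j_{n+1}=(X_n,Y_n)$. Then $z^j_n-z^j_{n+1}=Az^j_{n+1}+(e_n,e_n')$, where
$$(e_n,e_n')=\big(\chi_{n+1}-\chi_{n+1}^{1+1/\gamma}\big)\phi'(\zeta_{n+1})+(\chi_n-\chi_{n+1})\zeta_n$$
and $\phi'$ acts coordinatewise. The skew part of $A$ cancels in the function $B$ of this rotation, leaving
$$\phi'(X_n)(X_m-X_n)+Y_n\big(\phi'(Y_m)-\phi'(Y_n)\big)+e_n(X_m-X_n)+Y_n(e_m'-e_n').$$
By convexity, the first two terms are bounded by the increment from $n$ to $m$ of $\phi(X)+\phi^*(\phi'(Y))$.

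Split $(e,e')$ into its switch-on part, with $S=S_j$, and its switch-off part, with $S=S_{j+k}/8$. Each vanishes for $n\ge2S$. Let $\partial$ denote the forward difference. For the switch-on part, (3.5) and $|\phi''|\le C/N_{j-1}$ give
$$|e|\le CS^{-1-3\delta},\qquad|\partial e|\le CS^{-2-3\delta},\qquad|\partial X|\le C/S.$$
The switch-off part is smaller than any negative power of $S$.

For either part, put $G_n=\sum_{i<n}e_i\,\partial X_i$. For $l\in\{n,m\}$,
$$\begin{aligned}|G_m-G_n-e_l(X_m-X_n)|&\le C\min\big\{|n-m|^2\|\partial e\|_\infty\|\partial X\|_\infty,\ \|e\|_\infty(S\|\partial X\|_\infty+1)\big\}\\&\le CS^{-1-3\delta}\min\{1,|n-m|/S\}^2.\end{aligned}$$
The left side vanishes unless $\min\{n,m\}<2S$, so it is at most $CS^{-\delta}E(n,m)$. The last term of $B$ is treated in the same way, using
$$Y_n(e_m'-e_n')=(Y_me_m'-Y_ne_n')-e_m'(Y_m-Y_n).$$

Thus $z^j$ satisfies (3.3) with constant $CS_j^{-\delta}$. These constants are summable. The corresponding numbers $f_n$ vanish before $z^j$ starts, so they can be summed as well.

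**Step 3. Interaction within a plane.** For given $n,m$, each plane contributes at most one nonzero cross term. It has the form $\langle g_n^i,w_m^j\rangle$ with $i\ne j$. Let $S=S_{\max\{i,j\}}$. One of $n,m$ is at most $S/4$ and the other is at least $S-1$, so $E(n,m)=\underline n^{-1-2\delta}$.

The cross term pairs the velocity of each rotation with the position of the other. By (3.6), it is at most
$$C\big(\underline n^{-\gamma}S^{\gamma-1-3\delta}+S^{-1-3\delta}\big)\le CE(n,m).$$
This proves (3.3). ∎

**Corollary 3.3.** *We have $\gamma_5\le2^{-1/3}$, $\gamma_7\le2^{-2/5}$, and $\gamma_{2k+1}\le\Gamma_k$ for $k\ge4$.*

*Proof.* The two terms of the maximum in (3.4) agree when $q^{2k-1}=2$. This gives the first two bounds.

For $k\ge4$, the function defining $\Gamma_k$ has value $3/4$ and negative derivative at $q=1$. Its minimizer is therefore a critical point. This gives
$$q=\frac{2(k-1)}k\Gamma_k,\qquad\Gamma_kq^{k-1}=k(1-\Gamma_k)>k/4\ge1.$$
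For this $q$, the maximum in (3.4) equals $\Gamma_k$. ∎

Together with Section 2 and Example 3.1, this proves Theorem 1.1. As in [13], a lacunary construction shows that lower limits are unavoidable.

**Example 3.4.** Let $\varphi(n)\to\infty$. Repeat the construction with $k=1$, $\phi=0$, $\delta=1/3$, $a_j=S_j^{-2}$ and $S_{j+1}=N_j^{4/3}$. Once $S_j$ is known, choose an integer $N_j\ge2S_j$ so large that $a_j\varphi(N_j)\ge j$.

Now $|\zeta_n|=a_j(1+1/N_j)^{-n/2}$. Steps 2 and 3 apply because the positions and velocities of $z^j$ are $O(S_j^{-2})$. The resulting orbit in $\mathbb R^3$ has $r_{N_j}\ge ca_jN_j^{-1/2}$, so
$$\limsup_{n\to\infty}\varphi(n)\sqrt n\,r_n=\infty.$$

## 4. Averaged iterations: Arbitrary finite dimension

We finish the proof of Theorem 1.2. Suppose an orbit in $\mathbb R^{2k+1}$ satisfies $r_n\ge n^{-\gamma}$ for all large $n$, where $1/2<\gamma<\Gamma_k$. Fix $\beta\in(\gamma,\Gamma_k)$. Then $\beta-q/2<(1-\beta)q^{1-k}$ for all $q\ge1$. By compactness, there are $\theta\in(1/3,1/2)$ and $\eta>0$ with
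$$\beta-\theta q\le e^{-2\eta}(1-\beta)q^{1-k}\qquad\text{for all }q\ge1.\tag{4.1}$$

### 4.1. Frequencies of an orbit

We use a Littlewood–Paley decomposition in time. Set $x_n=0$ for $n<0$. Let $\chi$ now be a smooth even function, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\psi(\xi)=(\chi(\xi)-\chi(2\xi))1_{\xi>0}$.

For $\nu\ge2$, let $z^\nu:\mathbb Z\to\mathbb C^{2k+1}$ be obtained from $v$ by the Fourier multiplier $\psi(2^\nu\xi)$. Its conjugate corresponds to $\psi(-2^\nu\xi)$. Since $v$ is the difference sequence of a bounded sequence, $|z_n^\nu|\le C2^{-\nu}$.

Fix a large $\ell_0$. A pair of integers $(\nu,\ell)$ with $\ell\ge\ell_0$ is *active* if
$$\nu\ge\theta\ell\qquad\text{and}\qquad\sum_{2^\ell\le n<2^{\ell+1}}|z_n^\nu|\ge2^{(1-\beta)\ell}.$$
We call $\nu$ its frequency index, $\ell$ its time, and $\alpha=(\beta\ell-\nu)/(1-\beta)$ its *depth*. By the bound on $z^\nu$ and (4.1) with $q=1$, active pairs satisfy
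$$\nu\le\ell\le3\nu,\qquad\alpha\le e^{-2\eta}\ell.\tag{4.2}$$

**Lemma 4.1.** *There is an $L$ such that any $L$ consecutive large integers contain the time of an active pair.*

*Proof.* Fix $0<\varepsilon<1/2-\theta$ and $L>4/\varepsilon$. Since $n^{-1}\le r_n\le2$, one of the $L$ integers $\ell$ satisfies $r_{N/2}\le N^\varepsilon r_{2N}$, where $N=2^\ell$. Let $K_\nu$ be the kernel of $\chi(2^\nu\xi)$, and let $\nu_0=\lceil\theta\ell\rceil$. Then
$$v=(v-K_{\nu_0}*v)+\sum_{\nu_0\le\nu<\ell}2\operatorname{Re}z^\nu+K_\ell*v.$$
The last term is $O(1/N)$. For $|m|\le N/2$, Lemma 1.3 and the Cauchy–Schwarz inequality give
$$\frac1N\sum_{N\le n<2N}|v_n-v_{n-m}|\le C|m|N^{-1/2}r_{N/2}.$$

The kernel $K_{\nu_0}$ has sum one, first absolute moment $O(N^\theta)$, and absolute mass $O(1/N)$ outside $[-N/2,N/2]$. So the first term has average norm
$$O(N^{\theta+\varepsilon-1/2}r_{2N}+1/N)=o(r_{2N})$$
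on $[N,2N)$. Hence some $z^\nu$ has average norm at least $cr_{2N}/\ell\ge N^{-\beta}$. ∎

**Lemma 4.2.** *There is a constant $C_1$ for which no $k+1$ active pairs satisfy both $|\nu_i-\nu_j|\ge3$ for $i\ne j$ and*
$$\max_i\alpha_i\le\min_i\ell_i-C_1.$$

*Proof.* **Step 1. Almost orthogonality.** Let $G(n,m)=\langle x_n,x_m\rangle$. Polarization and Lemma 1.3 give, for every $h\in\mathbb Z$,
$$\sum_n|G(n+1,n+h+1)-G(n,n+h)|\le4.\tag{4.3}$$
Let $z$ be $z^\nu$ or its conjugate, and let $z'$ be $z^{\nu'}$ or its conjugate. Assume that either $\nu'\ge\nu+3$, or $\nu'=\nu$ and the same choice is made in both cases. The bilinear product $z_n\cdot z'_m$ is obtained from $G(n+1,m+1)-G(n,m)$ by the multiplier
$$\mathfrak m(\xi,\xi')=\frac{(e^{i\xi}-1)(e^{i\xi'}-1)\,\psi(\pm2^\nu\xi)\,\psi(\pm2^{\nu'}\xi')}{e^{i(\xi+\xi')}-1}.$$

On its support, $2^{-\nu-2}\le|\xi+\xi'|\le2^{-\nu+2}$. So the functions $2^{\nu'}\mathfrak m(2^{-\nu}\xi,2^{-\nu'}\xi')$ are supported in $[-2,2]^2$ and uniformly bounded in $C^4$. The kernel of $\mathfrak m$ therefore has $\ell^1$-norm at most $C2^{-\nu'}$. By (4.3),
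$$\sum_n|z_n\cdot z'_{n+h}|\le C2^{-\max\{\nu,\nu'\}}\qquad\text{for every }h.\tag{4.4}$$

**Step 2. Counting dimensions.** Suppose such pairs exist. Independently sample one term from each of the $2k+2$ sequences $z^{\nu_i}$ and $\overline{z^{\nu_i}}$. Choose the index $n\in[2^{\ell_i},2^{\ell_i+1})$ with probability proportional to $|z_n^{\nu_i}|$, and normalize the resulting vector.

Consider two different samples with $\ell_i\le\ell_j$, allowing $i=j$. Their indices differ by one of at most $2^{\ell_j+1}$ values. By (4.4), the expected modulus of their Hermitian product is at most
$$C2^{\ell_j-\nu_j-(1-\beta)(\ell_i+\ell_j)}=C2^{(1-\beta)(\alpha_j-\ell_i)}\le C2^{-(1-\beta)C_1}.$$
For large $C_1$, some outcome has a strictly diagonally dominant Gram matrix. This gives $2k+2$ linearly independent vectors in $\mathbb C^{2k+1}$, a contradiction. ∎

### 4.2. A covering argument

*Proof of Theorem 1.2.* **Step 1. Clusters.** Divide the frequency indices of active pairs into *clusters*, cutting at every gap of size at least three. We show that clusters have bounded diameter.

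Let $H=k\lceil\eta^{-1}\log4\rceil+1$. A cluster with at least $3H$ elements contains $H$ indices in some interval $[\nu,\nu+6H]$ with mutual distances at least three. If $\ell_0$ is large, the times of corresponding active pairs lie in $[\nu,4\nu]$. So $k+1$ of these times lie in one interval $[\sigma,e^\eta\sigma]$. By (4.2), their depths are at most $e^{-\eta}\sigma\le\sigma-C_1$. This contradicts Lemma 4.2.

In particular, there are infinitely many clusters, by Lemma 4.1.

**Step 2. Waiting intervals.** Let $b_c$ and $q_cb_c$ be the first and last times at which an index in the cluster $c$ is active. By Step 1, every $\nu\in c$ satisfies $\nu\ge\theta q_cb_c-C$. By (4.1), a pair of this cluster which is active at time $b_c$ has depth at most $e^{-2\eta}q_c^{1-k}b_c+C$. Define
$$W_c=[e^{-\eta}q_c^{1-k}b_c,\ b_c).$$

We claim that a large number $\sigma$ lies in at most $k-1$ of these intervals. Otherwise, take the first active pairs of $k$ such clusters. Add an active pair with time in $(\sigma-L,\sigma]$, which must belong to another cluster. All $k+1$ times exceed $\sigma-L$, and all depths are at most $e^{-\eta}\sigma+C$. This contradicts Lemma 4.2.

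**Step 3. Conclusion.** Fix a large $X_0$, and consider the $n(X)$ clusters with $X_0\le b_c\le X$. Integrating the claim of Step 2 against $d\sigma/\sigma$ gives
$$(k-1)\sum_c\log q_c+\eta\,n(X)\le(k-1)\log X.$$
By Lemma 4.1, the intervals $[b_c,q_cb_c+L]$ of these clusters cover $[X_1,X]$ for some fixed $X_1$. Hence
$$\sum_c\log q_c+\frac L{X_0}n(X)\ge\log X-\log X_1.$$
Combining the two inequalities, $\big(\eta-(k-1)L/X_0\big)n(X)$ is bounded above as $X\to\infty$. For large $X_0$, this contradicts $n(X)\to\infty$.

Thus $\gamma_{2k+1}\ge\Gamma_k$. Corollary 3.3 gives equality for $k\ge4$. ∎

## Appendix A. Rigidity of almost circular orbits

*Proof of Lemma 2.3.* **Setup.** Suppose that, along a subsequence, there are convergent unit vectors $y$ with $[y]_N<N^{1-2\varepsilon}w$. Since $w\le V$, they are quiet. By Lemma 2.2, some blow-up lies in a three-dimensional space and is therefore a single circle. Along this subsequence all blow-ups have the same distance function, so they are congruent circles with a common period $\tau_0$.

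Let $J=[\tau_0P/2,\,3\tau_0P/2]$. Pass to a window in $I_N$ on which $\min_{h'\in J}D(\cdot,h')$ is steady. Let $b$ be the value of this minimum at the left endpoint, attained at the lag $h$. Pass to a further window $I$ on which $D(\cdot,ih)$ is steady for all $i\in\mathcal H$. Uniformly in $n,n'\in I$, $h'\in J$ and $i\le N$,
$$D(n,h)=(1+o(1))b,\qquad D(n,h')\ge(1-o(1))b,\qquad D(n,ih)-D(n',ih)=o(ib).\tag{A.1}$$

Since the blow-up is a circle, $h/P\to\tau_0$ and $b=o(a)$. By hypothesis, $b\ge wh$. Together with $V\le CN^{-1/2}$ and Lemma 2.1(a), this gives
$$V=o(b),\qquad\frac h{|I|}\big(1+[y]_N\big)=o(b).\tag{A.2}$$

Put $u_n=x_{n+h}-x_n$ and $l=\lfloor h/3\rfloor$. In Steps 1 and 2, let $t=t_N$ be any sequence in the middle third of $I$ such that
$$\langle x_\cdot,y\rangle,\quad D(\cdot,l)\quad\text{and}\quad D(\cdot,2l)\quad\text{have variation }o(b)\text{ on }[t,t+10h].\tag{A.3}$$
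Pass to a blow-up at $t$, and translate its center to the origin. It lies in a plane $\mathcal E$ orthogonal to $\lim y$. Let $p_n$ be its point at parameter $(n-t)/P$, and let $p_n^\perp$ be the rotation of $p_n$ by a right angle in $\mathcal E$. Let $e$ be a unit vector orthogonal to $\mathcal E$ and to $\lim y$.

**Step 1. Small displacements are rigid.** Let $j\le h$ be a lag such that $D(\cdot,j)=(1+o(1))b'$ on $I$, with $b'\asymp b$. Put $U_n=(x_{n+j}-x_n)/b'$. We claim that, along a subsequence, there are $c\in\mathcal E$ and $\vartheta\in\mathbb R$ with
$$U_n=c+\vartheta p_n^\perp+\langle U_n,e\rangle e+o(1)\qquad\text{uniformly on }[t,t+4h].\tag{A.4}$$

For $n,m\in[t,t+5h]$,
$$|x_{n+j}-x_{m+j}|^2-|x_n-x_m|^2=2ab'\big(\langle U_n-U_m,p_n-p_m\rangle+o(1)\big).$$
The left side is nonpositive. By (A.3), it is $o(ab)$ when $|n-m|\in\{l,2l\}$.

The points $p_n,p_{n+l},p_{n+2l}$ form an almost equilateral triangle, which is infinitesimally rigid in its plane. On its vertices, the projection of $U$ to $\mathcal E$ therefore agrees up to $o(1)$ with a field $A_np=c_n+\vartheta_np^\perp$ whose coefficients are bounded.

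For two such triangles, consider
$$\langle A_np-A_mp',\,p-p'\rangle=\langle c_n-c_m,\,p-p'\rangle-(\vartheta_n-\vartheta_m)\langle p^\perp,p'\rangle.$$
This is at most $o(1)$ on the nine pairs of vertices. Its average over these pairs is $o(1)$, since both centroids tend to zero. So all nine values are $o(1)$, and hence $c_n-c_m$ and $\vartheta_n-\vartheta_m$ are $o(1)$. Finally, $\langle U_n,y\rangle=o(1)$ by (A.3). This proves (A.4).

If $c=0$, then $|\langle U_n,e\rangle|$ is constant up to $o(1)$, because $|U_n|\to1$. Moreover, $|U_{n+1}-U_n|\le2V/b'=o(1)$. In that case $\langle U_n,e\rangle$ itself is constant up to $o(1)$.

**Step 2. The closest return is normal to the circle.** Fix $\lambda>0$, and let $j$ be the least power of two with $b':=D(s,j)\ge\lambda b$. Lemma 2.1(b) gives $j=o(P)$. Since $V=o(b)$, we have $j>1$ and thus $b'\le2\lambda b$. As $j\in\mathcal H$, Step 1 applies. The identity
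$$\sum_{n=t}^{t+h-1}(x_{n+j}-x_n)=\sum_{n=t}^{t+j-1}u_n$$
shows that $U_n$ has mean $o(1)$ over one period. Hence $c=0$. The $e$-component is then asymptotically constant, so it vanishes too. Thus $U_n$ is asymptotic to the unit tangent $\vartheta p_n^\perp$.

Since $h\pm j\in J$, (A.1) gives, for $n\in[t,t+2h]$,
$$|u_n\pm b'\vartheta p_n^\perp|\ge(1-o(1))b.$$
So the tangential component of $u_n/b$ is at most $\lambda+o(1)$ in absolute value. As $\lambda$ is arbitrary, it tends to zero.

Now apply Step 1 with $j=h$. A field $c+\vartheta p^\perp$ with no tangential component on the whole circle has $c=0$ and $\vartheta=0$. Therefore $u_n/b=\pm e+o(1)$ on $[t,t+2h]$, with a single sign.

From now on, let $t$ be uniformly distributed on the middle third of $I$. By (2.1) and (A.2), condition (A.3) holds in probability. Put $g_t=x_{t+l}-x_t$. Since the preceding argument applies to every sequence satisfying (A.3), we obtain two facts:

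- $\mathbb E\max_{0\le n\le2h}|u_{t+n}-u_t|=o(b)$.
- In probability, the vectors $y$, $g_t/a$, $g_{t+l}/a$ are uniformly linearly independent, and $u_t/b$ is asymptotically orthogonal to all three.

**Step 3. The normal cannot turn.** Let $i_*$ be the least $i\ge1$ with $D(\min I,ih)\le ib/2$. Then $(i_*-1)b\le4$, so $i_*h\le4/w+h=o(|I|)$. We claim that
$$\max_{1\le i<i_*}\mathbb E|u_{t+ih}-u_t|=o(b).\tag{A.5}$$
Summing over $i$ then gives $\mathbb E\,D(t,i_*h)=(1+o(1))i_*b$, contradicting the definition of $i_*$.

To prove (A.5), let $i$ attain the maximum, and put
$$H=ih,\qquad Q_t=x_{t+H}-x_t=\sum_{i'<i}u_{t+i'h}.$$
All remaining estimates hold in probability. By (A.1), $|Q_t|\asymp ib$. Shifting $t$ by at most $H$ changes its law by $o(1)$ in total variation, so Step 2 gives
$$\max_{0\le n\le h}|Q_{t+n}-Q_t|=o(ib).\tag{A.6}$$

The function
$$2\langle g_n,Q_n\rangle=D(n,l)^2+D(n,H)^2-D(n+l,H-l)^2$$
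has variation $O((a+ib)^2)=O(a+ib)$ on $I$. By (2.1) and (A.2), it changes by $o(b(a+ib))=o(a\,ib)$ on $[t,t+h]$. With (A.6), the three numbers
$$\langle g_t,Q_t\rangle,\qquad\langle g_{t+l},Q_t\rangle,\qquad\langle g_{t+2l},Q_t\rangle$$
therefore agree up to $o(a\,ib)$. Their sum is $o(a\,ib)$, because $|x_{t+3l}-x_t|=o(a)$. So each of them is $o(a\,ib)$. Also $\langle Q_t,y\rangle=o(ib)$, by (2.1) and (A.2). As the dimension is four, $Q_t$ is asymptotically parallel to $u_t$.

Finally, apply (2.1) and (A.2) to $D(\cdot,H)^2$. This gives
$$\langle u_{t+H}-u_t,\ Q_{t+h}+Q_t\rangle=D(t+h,H)^2-D(t,H)^2=o(ib^2).$$
By (A.6) and the parallelism, $\langle u_{t+H}-u_t,u_t\rangle=o(b^2)$. Both $u_{t+H}$ and $u_t$ have length $(1+o(1))b$, so $|u_{t+H}-u_t|=o(b)$ in probability. This quantity is bounded by $2b$, so the estimate also holds in mean. This proves (A.5). ∎
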